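# POSITIVE REALIZATION OF FINITE-ORDER MOMENTS BY HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

Subspace and spectral methods describe a finite-valued time series through linear representations of its low-order moments. Such representations need not come from stochastic matrices. We prove two exact realization theorems for hidden Markov models (HMMs), in which the number of hidden states is finite but not prescribed. First, for every stationary finite-valued process of finite rank and every $k$, some HMM has the same distribution as the process at every set of $k$ time points, however far apart. The hidden chain can be taken ergodic if the process is mixing. Thus Gilbert's conjecture, although false, holds at every finite order. Second, a rational second-moment function belongs to an HMM with ergodic hidden chain if and only if it belongs to some stationary process on the same alphabet whose $\beta$-mixing coefficients decay faster than every power. Neither result assumes positive word probabilities or a nonsingular spectral density. Stationarity cannot be dropped from the first result, nor mixing from the second.

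*AMS subject classifications.* Primary 62M09, 93B15; secondary 60G10, 60J10, 62M10.

*Key words and phrases.* Hidden Markov model, positive realization, finite rank, second-moment function, absolute regularity.

**1. Introduction.** Gilbert [11] showed that a function of a finite Markov chain has finite rank, meaning that its word probabilities are given by products of finite matrices. He conjectured the converse. Fox and Rubin [10] and Dharmadhikari and Nadkarni [7] gave counterexamples, and there are even finite-rank processes that no finite-dimensional quantum system generates [8]. A finite-rank process is an HMM exactly when a suitable invariant polyhedral cone exists [13]. Anderson [1] and Vidyasagar [21] gave sufficient conditions under additional positivity or forgetting assumptions. This is the positive realization problem for the whole law of a process.

Noniterative estimators do not use the whole law. Spectral methods [14, 15] use the distributions of short words. The subspace method of Andersson and Rydén [2] uses the distributions of pairs, at all lags, and delivers the optimal linear predictor. Those authors single out as unsettled the problem of representing a second-moment function by stochastic matrices, and note that the available algorithms for related problems converge only locally. Their formulation suggests a question that differs from Gilbert's. If only the moments up to a fixed order have to be reproduced, is there any obstruction to a positive realization?

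Our main results are two realization theorems. The first (Theorem 1) states that for stationary processes of finite rank there is no obstruction at any order. For each $k$, one finite HMM reproduces all $k$-point distributions exactly, at all lags simultaneously. This covers the counterexamples above, all stationary observable operator models [16], and all stationary measurement sequences of finite-dimensional quantum systems. In the mixing case the stochastic matrices are computed from an exact linear representation by a terminating sequence of linear programs.

The second (Theorem 2) concerns order two and does not assume finite rank. If a finite-valued stationary process has a rational second-moment function, and its $\beta$-mixing coefficients decay faster than every power, then an ergodic HMM has the same second-moment function. Ergodic HMMs have both properties, so this characterizes their second-moment functions. For rapidly mixing finite-valued series, the weak ARMA models and the HMMs therefore describe the same covariances and the same optimal linear predictors.

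Earlier constructions give less. A Markov chain of high order matches the distributions within any fixed window, but in general it has wrong correlations beyond the window; see [9] for HMM approximation. Kuna, Lebowitz and Speer construct lattice processes with prescribed correlations at low density [18], and characterize realizability by inequalities [19], without a finite-state requirement. Classical positive realization theory [4] represents an impulse response by nonnegative matrices, which does not make it the pair distribution of a process. The main difficulty here is that the given moments may lie on the boundary of the realizable set, because of forbidden words, spectral nulls or hidden conservation laws. An approximation error then cannot simply be corrected by a small perturbation. To our knowledge both theorems are new.

We do not bound the number of hidden states, and our results concern exact moments, not sample estimates. In particular, we do not construct a similarity transformation of the estimated matrices of [2].

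Sections 2 and 3 fix notation and describe linear representations. Section 4 shows that a reset of the memory can be made invisible to $k$-point distributions, and Section 5 deduces the first theorem. Section 6 proves the second. Section 7 gives three examples, one of which disproves a conjecture in [2], and Section 8 discusses open questions.

**2. Notation.** Processes are indexed by $\mathbf Z$ and are stationary unless otherwise stated. The observed process $y$ takes values in the set $\{d_1,\dots,d_\ell\}$ of unit vectors of $\mathbf R^\ell$. An HMM consists of a stationary finite Markov chain with transition matrix $A$, and of conditionally independent outputs with emission matrix $C$. A function of finitely many consecutive states of such a chain is the output of an HMM. We call the HMM *ergodic* under the following condition.

CONDITION A. *$A$ is irreducible and aperiodic.*

The *$k$-point distributions* of $y$ are the laws of $(y_{t_1},\dots,y_{t_k})$ for all $t_1,\dots,t_k$. Its *second-moment function* consists of $\mu=\mathbb Ey_0$ and $\Lambda_j=\mathbb E[(y_j-\mu)(y_0-\mu)^\top]$, $j\ge0$, and is equivalent to its 2-point distributions. A covariance sequence is *rational* if it has the form $HF^{j-1}G$ for $j\ge1$, with $F$ of spectral radius less than one. Write $p(w)$ for the probability of the word $w$, and $|w|$ for its length.

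CONDITION F. *The matrix $(p(uv))_{u,v}$, indexed by all words, has finite rank.*

*Mixing* without qualification is meant in the sense of ergodic theory. Let $\beta(n)$ be the total variation distance between the joint law of $(y_s)_{s\le0}$ and $(y_s)_{s\ge n}$ and the product of their laws. A process is *rapidly mixing* under the following condition.

CONDITION M. *$\beta(n)=O(n^{-a})$ for every $a>0$.*

We use two standard facts [6]. If $f$ and $g$ depend on half-lines at distance $n$, then $|\operatorname{Cov}(f,g)|\le c\,\beta(n)^{1/4}\|f\|_2\|g\|_4$. If $\beta(n)\to0$, a function of finitely many coordinates is asymptotically independent of $(y_s)_{|s|>n}$.

**3. Linear representations.** Under Condition F there are a row vector $\alpha$, a column vector $\omega$ and square matrices $M_a$, one for each letter, such that
$$p(w)=\alpha M_w\omega,\qquad M_w=M_{w_1}\cdots M_{w_n}.$$
We take the representation minimal, so that the rows $\alpha M_u$ and the columns $M_v\omega$ span their spaces [21]. Put $M=\sum_aM_a$ and $\Pi=\omega\alpha$. Stationarity and minimality give $\alpha M=\alpha$ and $M\omega=\omega$. Since $0\le p(uwv)\le p(w)$, we have $M_w=0$ if and only if $p(w)=0$.

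The relations $\alpha M_u=\sum_a\alpha M_{au}$ and $M_v\omega=\sum_aM_{va}\omega$ show that words of one large length $n_1$ suffice to span. Hence
$$\text{the matrices } M_u\Pi M_v,\ |u|=|v|=n_1, \text{ span all matrices and have sum } \Pi. \tag{3.1}$$
If $y$ is mixing, then $M^n\to\Pi$. By (3.1) there is then a length $n_0$ such that the $M_w$ with $|w|=n_0$ span all matrices.

A *table* of length $n$ is a formal sum $X=\sum_{|w|=n}w\otimes X_w$ with matrix coefficients. Its *mass* is $\sum_wX_w$. Tables are multiplied by concatenating words and multiplying matrices. With $T=\sum_aa\otimes M_a$, the scalar table $\alpha T^n\omega$ is the law of $n$ consecutive observations.

Write $X\equiv_kY$ if $X$ and $Y$, viewed as matrix-valued measures, have the same marginals on every set of at most $k$ positions. In particular they then have the same mass. Let $\mathcal I$ be the ideal generated by differences of letters in the algebra of scalar formal sums. It contains the difference of any two words of equal length. Moreover,
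$$X\equiv_kY\quad\Longleftrightarrow\quad\text{all entries of } X-Y \text{ lie in } \mathcal I^{k+1}.$$
To see this, expand in products of $d_1$ and the differences $d_i-d_1$. The coefficient of a product with $j$ differences is a marginal on $j$ positions, and the products with $j>k$ span $\mathcal I^{k+1}$. Thus $\equiv_k$ respects sums and products.

**4. Resets.** We show that in a suitable long word the matrix can be replaced by one of rank one, at the price of a signed reweighting that $k$-point marginals do not see.

LEMMA 1. *Let $B$ be a finite set of words of equal length. Let $G_b$, $b\in B$, be invertible matrices spanning $\mathbf R^{r\times r}$. For $w=b_1\cdots b_n\in B^n$ put $G_w=G_{b_1}\cdots G_{b_n}$, and let $\mathcal J$ be the span of all the tables $w\otimes G_w$. For every $k\ge0$ there is an $n$ such that each table $w\otimes X$, with $w\in B^n$ and $X\in\mathbf R^{r\times r}$, is $\equiv_k$ to an element of $\mathcal J$.*

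PROOF. For $k=0$ take $n=1$. Let $k\ge1$ and assume the assertion for $k-1$. After replacing $B$ by $B^n$, we have linear maps
$$X\mapsto\zeta_b(X)=b\otimes X+D_b(X)\in\mathcal J,\qquad b\in B.$$
Here the entries of $D_b(X)$ lie in the space $\mathcal N$ of elements of $\mathcal I^k$ of length $|b|$. We can choose these maps with $D_b(G_b)=0$.

Fix $e\in B$. Call a Laurent polynomial $q=\sum_iq_iz^i$, with $q_i\in\mathcal N^{r\times r}$, *negligible* if for some $s,t$ the table
$$\sum_ie^{s+i}\,q_i\,e^{t-i} \tag{4.1}$$
is $\equiv_k$ to an element of $\mathcal J$. Since $\mathcal I\mathcal N$ and $\mathcal N\mathcal I$ lie in $\mathcal I^{k+1}$, any factor $e$ in (4.1) may be replaced by another word of $B$.

Multiply (4.1) on either side by $\zeta_e(X)$. This shows that the property persists when $s$ and $t$ increase, and when $q$ is multiplied on either side by a real matrix. The negligible polynomials thus form a vector space closed under these multiplications and under multiplication by $z^{\pm1}$. They are therefore exactly the matrices with entries in a certain submodule of $\mathcal N[z^{\pm1}]$. We compute modulo this submodule, and show that every $D_b$ vanishes.

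The table $\zeta_b(X)\zeta_c(Y)-\zeta_b(XY)\zeta_c(I)$ belongs to $\mathcal J$. Its terms without a factor $D$ cancel, and those with two such factors lie in $\mathcal I^{2k}\subset\mathcal I^{k+1}$. Hence
$$D_b(X)Y+zXD_c(Y)=D_b(XY)+zXYD_c(I). \tag{4.2}$$
Put $\theta_b=D_b(I)$. Taking $X=I$ gives, for all $b$ and $c$,
$$D_b(Y)-\theta_bY=z\{D_c(Y)-Y\theta_c\}. \tag{4.3}$$
So both sides equal a linear function $\delta(Y)$ that depends on neither $b$ nor $c$.

Now (4.2) becomes $\delta(XY)=\delta(X)Y+X\delta(Y)$. Every derivation of a matrix algebra is inner: in terms of matrix units, $\delta(Y)=Y\Theta-\Theta Y$ with $\Theta=\sum_iE_{i1}\delta(E_{1i})$. By (4.3), $D_b(Y)-D_e(Y)$ equals both $(\theta_b-\theta_e)Y$ and $Y(\theta_b-\theta_e)$. Thus $\theta_b-\theta_e=\gamma_bI$ for some $\gamma_b$, with $\gamma_e=0$, and
$$0=D_b(G_b)G_b^{-1}=\theta_e+\gamma_bI+G_b\Theta G_b^{-1}-\Theta.$$
Taking traces shows that $\gamma_b$ does not depend on $b$, so it is zero. All the maps $D_b$ are then equal, and they vanish on the spanning set $\{G_b\}$. Hence each $D_b(Y)$ is negligible.

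The negligible constant polynomials form a finite-dimensional space, so one pair $s,t$ serves for all of them. For $u\in B^s$ and $v\in B^t$, consider $(u\otimes G_u)\zeta_b(Y)(v\otimes G_v)\in\mathcal J$. It follows that $ubv\otimes G_uYG_v$ is $\equiv_k$ to an element of $\mathcal J$. Since $G_u$ and $G_v$ are invertible, this completes the induction. $\square$

PROPOSITION 1. *Let $y$ be mixing and satisfy Condition F. For every $k$ there are words $o$ and $w$, with $p(o)>0$ and $|o|\le|w|$, and real numbers $c_v$ such that*
$$w\otimes M_o\Pi M_o\ \equiv_k\ \sum_{|v|=|w|}c_v\,v\otimes M_v.$$

PROOF. Choose $o$ such that $M_o$ has the least positive rank $r$. Write $M_o=LR$, where $L$ has $r$ columns and $R$ has $r$ rows. For $|u|=n_0$ put $G_{uo}=RM_uL$. These matrices span $\mathbf R^{r\times r}$. Since $M_{ouo}=LG_{uo}R$, each of them is zero or invertible.

Let $B$ consist of the words $uo$ with $G_{uo}\ne0$. Then $M_{ov}=LG_vR$ for all $v\in B^n$. Apply Lemma 1 with $X=R\Pi L$, and multiply the resulting relation by $o\otimes L$ on the left and by $R$ on the right. $\square$

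**5. Realization of $k$-point distributions.**

THEOREM 1. *Let $y$ be a stationary finite-valued process satisfying Condition F, and let $k\ge1$. There is an HMM with finitely many states whose $k$-point distributions all equal those of $y$. If $y$ is mixing, the HMM can be chosen to satisfy Condition A.*

PROOF. Assume first that $y$ is mixing. Call a table *separable* if it is a nonnegative combination of terms $w\otimes M_u\Pi M_v$. Call it *positive* if terms $w\otimes M_u$ are allowed as well. Since $\Pi M_u\Pi=p(u)\Pi$, a product of positive tables is positive, and it is separable if one factor is.

CLAIM 1. *For some $N$ and $\varepsilon\in(0,1)$ there are a separable table $S$ and a positive table $W$, both of length $N$ and mass $M^N$, with $T^N\equiv_k\varepsilon S+(1-\varepsilon)W$.*

Take $o$ and $w$ from Proposition 1. For $|u|=|v|=n_1$ put
$$S_{uv}=(u\otimes M_u)\,T^m\,(w\otimes M_o\Pi M_o)\,T^m\,(v\otimes M_v),$$
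and let $N$ be the common length of these tables. As $m\to\infty$, the mass of $S_{uv}$ tends to $p(o)^2M_u\Pi M_v$, and $M^N$ tends to $\Pi$. By (3.1), for large $m$ there are numbers $\lambda_{uv}$, close to $p(o)^{-2}$ and hence positive, such that $S=\sum\lambda_{uv}S_{uv}$ has mass exactly $M^N$.

Proposition 1 gives $S\equiv_k\sum_{|v|=N}c'_v\,v\otimes M_v$ for some real $c'_v$. For small $\varepsilon$ the table
$$W=(1-\varepsilon)^{-1}\sum_{|v|=N}(1-\varepsilon c_v')\,v\otimes M_v$$
is positive, and Claim 1 follows.

CLAIM 2. *For all large $n$, $T^n$ is $\equiv_k$ to a separable table $V_n$.*

Choose each of $s$ factors to be $S$ with probability $\varepsilon$ and $W$ otherwise. If the choices are independent, the expected product is $\equiv_kT^{Ns}$. A marginal on $k$ positions meets at most $k$ factors, and every other factor contributes $M^N$ whichever choice is made. So it is enough that the choices be $k$-wise independent.

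Such choices can avoid the outcome in which all factors are $W$ (cf. [3]). Let $b_i$ be the binomial probabilities with parameters $s$ and $\varepsilon$, and put
$$b_i'=b_i-(-1)^i\binom{k+1}{i}b_0.$$
Then $b_0'=0$, and all $b_i'$ are nonnegative when $s$ is large. The distributions $b$ and $b'$ have the same moments up to order $k$. Draw $i$ from $b'$, and place $S$ at a uniformly chosen set of $i$ positions. These choices are $k$-wise independent, and every product that occurs is separable. Multiplying by powers of $T$ gives all larger lengths.

CLAIM 3. *The tables $V_n$ and $V_{n+1}$ define an ergodic HMM with the required distributions.*

Discarding zero terms, write
$$\tfrac12(V_n+V_{n+1})=\sum_iw_i\otimes f_ig_i,$$
where $f_i$ is a positive multiple of a column $M_u\omega\neq0$ and $g_i$ is a positive multiple of a row $\alpha M_v\ne0$. Normalize so that $g_i\omega=1$. Then $\alpha f_i>0$ and $g_if_j\ge0$. The sum of $f_jg_j$ over the words $w_j$ of length $n'\in\{n,n+1\}$ is $\frac12M^{n'}$. Hence the numbers $g_if_j$ are the transition probabilities, from $i$ to $j$, of a Markov chain with stationary distribution $(\alpha f_i)$.

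Let this chain emit $w_i$ when in state $i$. The lengths of successive words are independent and uniform on $\{n,n+1\}$. Given the lengths $l_1,\dots,l_s$, the concatenated output has law
$$\alpha V_{l_1}\cdots V_{l_s}\omega\ \equiv_k\ \alpha T^{l_1+\dots+l_s}\omega.$$

Take as hidden state the index $i$ together with a position in $w_i$. Making this chain stationary affects only the length of the current word and the position within it. So the output has the $k$-point distributions of $y$. Finally, the probability of passing from $i$ to $j$ through words of prescribed lengths with total $t$ is a positive multiple of $g_iM^tf_j$, which tends to $\alpha f_j>0$. Every large $t$ is such a total, so Condition A holds.

It remains to remove the mixing assumption. The variable $\mathbb P(y_1\cdots y_n=v\mid y_s,\,s\le0)$ depends linearly on $M_v\omega$. Hence the conditional expectations, given the past, of all bounded functions of the future lie in one finite-dimensional space. For a finite-valued stationary process, the past and future tail $\sigma$-fields coincide modulo null sets [20]. The indicators of tail events therefore lie in this space, and the tail field has finitely many atoms. Some power $q$ of the shift fixes every atom.

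Given an atom, the process of successive $q$-blocks is stationary and has trivial tail, so it is mixing. It has finite rank, by the finite-dimensionality just noted and because the atom is an event of the past. Apply the first part to each atom, and mix the resulting HMMs with the probabilities of the atoms. Any $k$ letters lie in at most $k$ blocks. Unfolding the blocks with a uniformly random phase thus gives the required HMM. $\square$

In the mixing case the proof gives an algorithm. For $n=1,2,\dots$, look for numbers $\lambda_{wuv}\ge0$, with $|w|=n$ and $|u|,|v|\le n$, such that
$$\sum\lambda_{wuv}\,w\otimes M_u\Pi M_v\equiv_kT^n.$$
This is a linear feasibility problem, and the table built in Claim 2 solves it for large $n$. Claim 3, with $V_{n+1}=V_nT$, turns any solution into matrices $A$ and $C$. These can be taken rational if the given representation is.

**6. Realization of second-moment functions.** Throughout Sections 6.1 and 6.2, $y$ is nonconstant, satisfies Condition M and has a rational second-moment function. We first factor out the linear conservation laws of $y$. We then show that the remaining covariance is a relative interior point of a convex set of covariances realized by finite chains.

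6.1. *Structural properties.* Let $z$ be the lag operator, and identify finitely supported sequences with Laurent polynomials. A *move* of a countable-valued process is a finitely supported sequence $v$ that, under some coupling of two copies, equals their difference with positive probability. By countability, the difference under any coupling is a.s. a move on the event that it is finitely supported.

We use Goldstein's maximal coupling [12]. Two random sequences in a Polish space can be coupled so that, for every $n$, the probability of a disagreement at some index $\ge n$ equals the total variation distance between the laws of their tails from index $n$.

PROPOSITION 2. *There are a Laurent polynomial matrix $\Phi$ and a centred, countable-valued process $h$ in $\mathbf R^r$ such that $y=\mu+\Phi(z)h$. The process $h$ is rapidly mixing and has all moments and a rational covariance. Its moves span all finitely supported sequences in $\mathbf R^r$.*

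PROOF. The span of the moves of $y$ is a module over the principal ideal domain $\mathbf R[z^{\pm1}]$. By the Smith normal form, some invertible Laurent polynomial matrix $U$ maps it onto $\bigoplus_ip_i\mathbf R[z^{\pm1}]$. Fix $i$, write $p=p_i$, and let $f=f(y)$ be the $i$th coordinate of $U(z)(y-\mu)$. For some $b$, $f_t$ depends only on $y_{t-b},\dots,y_{t+b}$.

Suppose $p=0$. Resampling $y_{-n},\dots,y_n$ given the other coordinates does not change $f_0$. So $f_0$ is a function of $(y_s)_{|s|>n}$ for every $n$, and mixing gives $f=0$.

Suppose $p\ne0$. We may assume that $p$ is a polynomial with $p(0)\ne0$. Let $y,y'$ be independent copies. Maximal coupling, applied to the pairs of coordinates $(-t,t)$, gives a third copy $w$ and a variable $\tau$ with all moments such that $w_t=y_t$ for $t<-\tau$ and $w_t=y_t'$ for $t>\tau$. Solve
$$p(z)a=f(w)-f(y),\qquad p(z)a'=f(y')-f(w),$$
with $a$ vanishing in the remote past and $a'$ in the remote future. Put $g=a+a'$. Each $g_t$ is countable-valued.

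Any other copy that agrees with $y$ in the remote past and with $y'$ in the remote future differs from $w$ by a move. Using it changes $f(w)$ by $p(z)c$ for a finitely supported $c$, and so changes $a$ and $a'$ by $c$ and $-c$. Comparing copies that are conditionally independent given $(y,y')$, we find that $g$ is a function of $(y,y')$ commuting with the shift. Also $p(z)g=f(y')-f(y)$.

Write $p=p'p''$, where $p'$ has all its zeros on the unit circle and $p''$ has none there. Solutions of $p'(z)x=\text{bounded}$ grow at most polynomially. So $(p''(z)g)_0$ is bounded by a polynomial in $\tau$ and has all moments. The filter $p''(z)$ has an absolutely summable two-sided inverse, and $p''(z)x=0$ has no nonzero stationary solution. Hence $g$ has all moments.

Let $h^i(y')=\mathbb E[g\mid y']-\mathbb Eg$. Then $p(z)h^i=f$. The process $g-h^i(y')+h^i(y)$ is annihilated by $p(z)$, so its spectral measure is finitely supported. It is also a function of the mixing process $(y,y')$, so it is constant. Thus $h^i_0(y')-h^i_0(y)$ is countable-valued, and by Fubini's theorem so is $h^i_0$.

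Next let $\tilde y$ agree with $y$ up to time $0$ and be conditionally independent of it afterwards, with $y'$ independent of both. The same $w$ serves for the pair $(\tilde y,y')$. Then $a'$ is unchanged, and so is $a_t$ for $t\le-b$. Hence $h^i_{-b}(\tilde y)=h^i_{-b}(y)$, which means that $h^i_t$ is a function of $(y_s)_{s\le t+b}$. Symmetrically, after enlarging $b$, it is a function of $(y_s)_{s\ge t-b}$.

Let $h$ collect the $h^i$ with $p_i\ne0$, and let $\Phi$ consist of the corresponding columns of $U^{-1}\operatorname{diag}(p_i)$. The two measurability properties show that $h$ is rapidly mixing. They also show that a move $v$ of $y$ induces a move of $h$, with coordinates $(Uv)^i/p_i$. These moves span all finitely supported sequences. Finally, the spectral density of $h$ is continuous, and it is rational because $p_i(z)h^i$ is a coordinate of $U(z)(y-\mu)$. So it has no poles on the circle, and the covariance is rational. $\square$

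Let $\nu$ be the law of $h$, and write $\sigma^v$ for the translate of a measure $\sigma$ by $v$. Distant moves can be made together.

LEMMA 2. *Let $v,v'$ be moves of $h$. For all large $j$, with $v''=z^jv'$, there is a nonzero measure $\sigma$ such that $\sigma$, $\sigma^v$, $\sigma^{v''}$ and $\sigma^{v+v''}$ are all at most $\nu/2$.*

PROOF. Since $v$ is a move, there are a set $E$ of positive measure and $c\in(0,1)$ with $\nu(B+v)\ge c\nu(B)$ for all $B\subset E$. Take $E'$ likewise for $v'$, with the same $c$, and let $E_j'$ be its shift by $j$. Put
$$B_j=\{x\in E\cap E_j':x+v\in E_j'\}.$$
The restriction of $c^2\nu/2$ to $B_j$ satisfies the four bounds. We must show that $\nu(B_j)>0$.

Choose $E''$, depending on finitely many coordinates, with $\nu(E'\triangle E'')<\varepsilon$. For large $j$, adding $v$ preserves its shift $E_j''$. So adding $v$ maps $\{x\in E\cap E_j'':x+v\notin E_j'\}$ into $E_j''\setminus E_j'$, and this set has measure at most $\varepsilon/c$. Thus $\nu(B_j)\ge\nu(E\cap E_j')-\varepsilon-\varepsilon/c$. By mixing, this is positive if $\varepsilon$ is small and $j$ is large. $\square$

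6.2. *Patches.* Fix a finite set $\mathcal V$ of moves of $h$ whose span contains the $r$ unit impulses at time zero. Choose $\kappa$ so large that:

- the moves in $\mathcal V$ are supported in $(-\kappa/2,\kappa/2)$;
- Lemma 2 applies to all pairs from $\mathcal V$ for $j\ge\kappa$;
- the filter $\Phi(z)$ involves at most $\kappa$ consecutive lags.

Let $\mathcal G$ be the graph whose vertices and edges are the words of $h$ of lengths $\kappa$ and $\kappa+1$ that have positive probability. By mixing it is strongly connected and aperiodic. A sequence is *admissible* if it follows a path in $\mathcal G$. If $g$ is admissible, then $\mu+\Phi(z)g$ takes values in the alphabet.

A *flow* is a probability distribution on the edges whose two vertex marginals agree. It defines a stationary Markov chain. Let $\phi$ be the flow given by the law of $\kappa+1$ consecutive values of $h$.

LEMMA 3. *Let $\phi'$ be a flow that is positive on every edge, and let $f$ be a $\phi'$-integrable vector function. There is a finitely supported flow with the same integral of $f$ whose chain is ergodic. Its support can be required to contain any given finite set of edges.*

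PROOF. The chain of $\phi'$ is irreducible and positive recurrent. So $\phi'$ is a positive combination of the edge counts of all first-return loops at one vertex. Keep finitely many loops that cover the given edges and whose lengths have greatest common divisor one. The sum of an absolutely convergent series in a finite-dimensional space lies in the convex cone generated by its terms (Richter's theorem). Hence the remaining loops can be replaced by a finite nonnegative combination with the same total length and the same total of $f$. $\square$

For each $v\in\mathcal V$, choose two finite paths with common end vertices whose symbols differ by $v$. Lemma 3, applied to $\phi$, gives an ergodic finite chain $X_t$ whose graph contains these paths and whose symbols $x_t$ have mean zero. Here $x_t$ is the last symbol of the vertex $X_t$. We call this chain the *host*.

Take $m$ so large that each chosen path has positive conditional probability given any values of $X_{-m}$ and $X_m$. Divide the indicators of the two paths for $v$ by these conditional probabilities, and subtract. The resulting function has conditional mean zero, and its product with $x_s$ has conditional mean $v_s$. Linear combinations give a bounded vector $\psi_t=\psi(X_{t-m},\dots,X_{t+m})$ with
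$$\mathbb E[\psi_t\mid\mathcal O_t]=0,\qquad \mathbb E[x_s\psi_t^\top\mid\mathcal O_t]=\delta_{st}I, \tag{6.1}$$
where $\mathcal O_t$ is generated by the $X_s$ with $|s-t|\ge m$. We call $(t-m,t+m)$ the window of $\psi_t$. By (6.1), a product of $\psi$'s with disjoint windows and of symbols has mean zero unless every window contains one of the symbols.

A *patch* of length $n$ is a finitely supported law $Q$ of a path $X_0,\dots,X_n$ in $\mathcal G$ with two properties. The pair $(X_0,X_n)$ has the same law as under the host, and so do the conditional means $\mathbb E[x_t\mid X_0,X_n]$, as functions of that pair, for $1\le t\le n$. The *effect* of $Q$ is the sequence
$$D_j^Q=\frac1n\sum_{t=1}^{n-j}(\mathbb E_Q-\mathbb E)[x_{t+j}x_t^\top],\qquad j\ge0.$$
The host law of length one is a patch with effect zero.

Let patches $Q_i$ have weights $\lambda_i\ge0$ with sum one. Cover $\mathbf Z$ by a stationary renewal sequence of intervals, independent of the host, in which intervals of type $i$ have the length of $Q_i$ and occupy a fraction $\lambda_i$ of the time. In each interval redraw the path from its patch, given the end vertices. Given all end vertices, symbols in different intervals remain independent and keep their means. The resulting process is therefore admissible and centred, with covariance
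$$\Gamma^x+\sum_i\lambda_iD^{Q_i}, \tag{6.2}$$
where $\Gamma^x$ is the covariance of the host.

Let $\mathcal K$ be the convex hull of all effects, in the space $\ell^1$ of summable matrix sequences.

LEMMA 4. *For some $\varepsilon>0$, $\mathcal K$ contains every finitely supported $D$ with $\|D\|_1\le\varepsilon$ and $D_j=0$ for $j<2m$.*

PROOF. Let $j\ge2m$, $n=2j$ and $\delta=1/\sup|\psi|^2$. Put $t_i=(2i-1)m$ for $1\le i\le\lfloor j/2m\rfloor$. For coordinates $a,b$, multiply the host law by
$$\prod_i(1\pm\delta\,\psi^a_{t_i+j}\psi^b_{t_i}).$$
The windows are disjoint, so by (6.1) this is a patch. Its effect has one nonzero entry, at lag $j$ and position $(a,b)$. That entry has the chosen sign and size at least $\delta/(8m)$. Take convex combinations. $\square$

LEMMA 5. *Let $g$ be a centred admissible process, rapidly mixing and with all moments, whose law is invariant under some power of the shift. Suppose that $g$ visits a vertex of the host with positive probability. If $\Gamma^g$ is its covariance averaged over a period, then $\Gamma^g-\Gamma^x\in\overline{\mathcal K}$.*

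PROOF. Take $g$ independent of the host, and let $o$ be the vertex. Fix $\varepsilon\in(0,1)$ and then a large $R$, and let $n\to\infty$. Constants $c$ depend on none of these.

Let $U$ be independent and uniform on $\{m+1,\dots,m+R\}$. Let $\tau_1$ be the first time $\ge U$, and $\tau_2$ the last time $\le n-U$, at which both processes are at $o$. Rapid mixing implies that $\tau_1-U$ and $n-U-\tau_2$ have uniformly bounded moments of all orders. (Over a stretch of length $t$, test about $\sqrt t$ times spaced about $\sqrt t$ apart.)

Let $w$ follow $g$ on $(\tau_1,\tau_2]$ and the host elsewhere. As exceptions, let $w$ follow the host throughout if $\tau_1\ge\tau_2$, or if the path of $g$ on $[0,n]$ lies outside a chosen finite set of probability at least $1-n^{-20}$. Let $\tilde w$ equal $g$ on $(U,n-U]$ and $x$ elsewhere. By Hölder's inequality, conditionally on $U$,
$$\|w_t-\tilde w_t\|_2\le\gamma_{|t-U|}+\gamma_{|n-U-t|}+cn^{-4} \tag{6.3}$$
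for a fixed summable sequence $\gamma$. Conditioning also on $(X_0,X_n)$ changes only the constants, since the probabilities of its values are bounded below.

Put $a_t=\mathbb E[x_t-w_t\mid X_0,X_n]$. It vanishes unless $m<t<n-m$. We have
$$\mathbb E[x_t-\tilde w_t\mid X_0,X_n]=\mathbb P(U<t\le n-U)\,\mathbb E[x_t\mid X_0,X_n].$$
The first factor is at most $\min(t,n-t)/R$, and the second decays geometrically in $\min(t,n-t)$. Together with (6.3), for large $n$ this gives
$$\max_t\|a_t\|_\infty\le c/R,\qquad \sum_t\|a_t\|_\infty\le c.$$

Let $Q'$ be the host law multiplied by the average, over the residue classes modulo $2m$, of
$$\prod_{t\text{ in the class}}\bigl\{1+2m(1-\varepsilon)\varepsilon^{-1}a_t^\top\psi_t\bigr\}.$$
For large $R$ this density is positive. By (6.1), $Q'$ preserves the law of the ends and increases the conditional mean of $x_t$ by $(1-\varepsilon)a_t/\varepsilon$. Hence $Q=(1-\varepsilon)\mathcal L(w)+\varepsilon Q'$ is a patch.

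Passing from the host to $Q'$ changes the array of second moments by an amount bounded in $n$, in the sum of absolute values. Indeed, terms with three or more $\psi$'s contribute nothing, and terms with two contribute at most a constant times $(\sum_t\|a_t\|_\infty)^2$. The term with $\psi_t$ alone contributes at most a constant times $\|a_t\|_\infty$, since $\sum_s|\mathbb E[x_s\mid X_0,X_n]|$ is bounded.

Passing from $\tilde w$ to $w$ changes this array by $O(\sqrt n)$. Indeed, $\sum_t\|w_t-\tilde w_t\|_2\le c$ by (6.3). Also $\sum_t|\mathbb E[\xi\tilde w_t]|\le c\sqrt n\|\xi\|_2$ for any scalar $\xi$, because the covariances of $\tilde w$ are uniformly summable.

Finally, the sequence $n^{-1}\sum_t\mathbb E[\tilde w_{t+j}\tilde w_t^\top]$ tends to $\Gamma^g$ in $\ell^1$. Thus $D^Q\to(1-\varepsilon)(\Gamma^g-\Gamma^x)$, and we let $\varepsilon\to0$. $\square$

Let $\Gamma$ be the covariance of $h$, and put $\Delta=\Gamma-\Gamma^x$. Let $\mathcal E$ be the closed span of $\mathcal K$, and $\mathcal E_f$ its subspace of finitely supported sequences. By Lemma 4, $\mathcal E$ is the direct sum of a finite-dimensional space of sequences on lags below $2m$ and of all summable sequences on the other lags. Choose elements of $\mathcal K$ whose first components form a basis of the first summand. Their convex hull with the ball of Lemma 4 shows that $\mathcal K$ has nonempty interior in $\mathcal E_f$. So $\overline{\mathcal K}$ has nonempty interior in $\mathcal E$.

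PROPOSITION 3. *$\Delta$ is an interior point of $\overline{\mathcal K}$ in $\mathcal E$.*

PROOF. Lemma 5 with $g=h$ gives $\Delta\in\overline{\mathcal K}$. Suppose it is not interior. By the Hahn–Banach theorem there is a bounded matrix sequence $J$, not identically zero as a functional on $\mathcal K$, with $\langle J,D\rangle\ge\langle J,\Delta\rangle$ on $\overline{\mathcal K}$. Hence, for every $g$ as in Lemma 5,
$$\langle J,\Gamma^g\rangle\ge\langle J,\Gamma\rangle. \tag{6.4}$$

CLAIM 1. *$J_j=0$ for $j\ge\kappa$.*

Take $v,v'\in\mathcal V$, and $v''$ and $\sigma$ as in Lemma 2. Let $\rho^+$ and $\rho^-$ be the densities of $\sigma$ and $\sigma^{v+v''}$ with respect to $\nu$. Given $h$, let $\eta=\pm1$ with probabilities $\rho^\pm(h)$, and $\eta=0$ otherwise. The law of $h+\eta v$ is
$$\nu-\sigma+\sigma^v+\sigma^{v''}-\sigma^{v+v''}.$$
So this process is admissible, $\mathbb E\eta=0$, and $\mathbb E[\eta h_t]$ vanishes for all but finitely many $t$. The second moment at $(s,t)$ has changed by
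$$-|\sigma|\,(v_s''v_t^\top+v_sv_t''^\top), \tag{6.5}$$
where $|\sigma|$ is the total mass.

Replace $\rho^\pm$ by their conditional expectations $\rho^\pm_N$ given $h_{-N},\dots,h_N$, and call the new variable $\eta^N$. Admissibility is a local property, so it is preserved for large $N$. The first two moments of $\eta$ are unchanged, as is $\mathbb E[\eta h_t]$ for $|t|\le N$. For $|t|>N$ and $N$ large,
$$|\mathbb E[\eta^Nh_t]|\le c\min\bigl\{\|\rho^+_N-\rho^+\|_2+\|\rho^-_N-\rho^-\|_2,\ \beta_h(|t|-N)^{1/4}\bigr\}.$$
The sum of these bounds tends to zero. Hence the change in second moments tends to (6.5), in the sum of absolute values.

Now make this local modification at every multiple of $R$, conditionally independently given $h$. For large $R$ the resulting process $g$ satisfies the assumptions of Lemma 5. The sequence $R(\Gamma^g-\Gamma)$ consists of the change due to one modification, summed along diagonals, and of cross terms between modifications. Since $\mathbb E\eta^N=0$, the cross terms have norm at most $c\sum_{i\ge1}\beta_h(iR-2N)$.

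Let $R\to\infty$ and then $N\to\infty$. By (6.4) and (6.5),
$$\sum_{s,t}v_s'^\top J_{j+s-t}\,v_t\le0.$$
Using $\sigma^{v''}$ and $\sigma^v$ in place of $\sigma$ and $\sigma^{v+v''}$ reverses the sign in (6.5). So this bilinear form vanishes on $\mathcal V\times\mathcal V$. It then vanishes on the unit impulses, which gives $J_j=0$.

CLAIM 2. *$J$ vanishes on $\mathcal K$.*

By Claim 1 there is a $\phi$-integrable function $f$ on the edges such that, for a centred stationary admissible $g$, $\langle J,\Gamma^g\rangle$ is the integral of $f$ against the flow of $g$. Let $D\in\mathcal K$. By (6.2), $\Gamma^x+D$ is the covariance of such a process, with a finitely supported flow $\phi_D$.

For small $\varepsilon>0$, $(1+\varepsilon)\phi-\varepsilon\phi_D$ is a flow that is positive on every edge and gives the symbols mean zero. Lemma 3 yields a centred ergodic finite chain $g$, passing through a vertex of the host, with
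$$\langle J,\Gamma^g\rangle=\langle J,\Gamma\rangle+\varepsilon\langle J,\Delta-D\rangle.$$
By (6.4), $\langle J,D\rangle\le\langle J,\Delta\rangle$. The reverse inequality holds by the choice of $J$. So $J$ is constant on $\mathcal K$, which contains zero. This proves Claim 2 and contradicts the choice of $J$. $\square$

6.3. *The realization theorem.*

THEOREM 2. *A pair $(\mu,\Lambda)$ is the second-moment function of a finite HMM satisfying Condition A if and only if it is rational and is the second-moment function of some stationary process, on the same finite alphabet, satisfying Condition M.*

PROOF. An ergodic HMM has rational covariance and geometrically decaying $\beta(n)$. For the converse we may assume that $y$ is nonconstant. It suffices to find an admissible centred function $g$ of an ergodic finite chain with covariance $\Gamma$. Then $\mu+\Phi(z)g$ is the required HMM.

Both $\Gamma$ and $\Gamma^x$ are rational, so $\Delta_j=HF^{j-1}G$ for $j\ge1$, with $F$ stable. Choose $\theta<1$ larger than the spectral radius of $F$. Let $\Delta^L$ be the truncation of $\Delta$ to lags below $L$.

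By Proposition 3 there is a $\lambda<1$ such that $\Delta^L/\lambda$ is interior to $\overline{\mathcal K}$ for all large $L$. In a normed space, a convex set with nonempty interior has the same interior as its closure. Applying this in $\mathcal E_f$ gives $\Delta^L/\lambda\in\mathcal K$. Thus finitely many patches, of total weight $\lambda$, contribute exactly $\Delta^L$ in (6.2).

For each $j\ge L$, take the patch of length $j+2m$ whose density with respect to the host is
$$1+\theta^{-j}\psi_{j+m}^\top\Delta_j\psi_m. \tag{6.6}$$
Give it weight $(j+2m)\theta^j$. For large $L$ these densities are positive, and the weights sum to less than $1-\lambda$. By (6.1), this patch contributes exactly $\Delta_j$ at lag $j$ and nothing at other lags. Give the remaining weight to the host patch of length one. By (6.2) the resulting process has covariance $\Gamma^x+\Delta=\Gamma$.

It remains to generate this process with finitely many states. At each renewal we choose a type of interval and draw the path from its initial vertex. This needs finite memory for the finitely many patches, so only the family (6.6) requires an argument. Within that family the lag $j$ is geometrically distributed, so the length can be generated by independent stopping decisions.

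The convex hull of the images of a small cube under the powers of $F/\theta$ is a polytope. It is a neighbourhood of zero and is invariant under $F/\theta$. Take it so small that $|\psi^\top H\xi|\le1$ for all its points $\xi$. There is a Markov chain on its vertices with $\mathbb E[\xi_{j+1}\mid\xi_j]=F\xi_j/\theta$.

Now run the host and record $\psi_m$. At time $L$, draw a vertex $\xi_L$ with mean $\theta^{-L}F^{L-1}G\psi_m$, which lies in the polytope for large $L$. Run $\xi$ alongside the host. On stopping at time $j$, draw the last $2m$ steps with density $1+\psi_{j+m}^\top H\xi_j$. Averaging over $\xi$ gives (6.6), and only finitely many states are used.

Keep the states that can be reached from a renewal. Each of them leads back to a renewal. Since the host is ergodic and its patch of length one has positive weight, Condition A holds. $\square$

**7. Examples.** The first example concerns Theorem 1. Consider a stationary binary renewal process whose gap probabilities are proportional to $\rho^j\sin^2(j\vartheta)$, with $0<\rho<1$ and $\vartheta/\pi$ irrational. Processes of this type are mixing and have finite rank, but are not HMMs [7, 10]. By Theorem 1, no family of distributions of bounded order reveals this. The number of states must however diverge with $k$, since two representations of bounded dimension that agree on sufficiently long words agree on all words [21].

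Stationarity is essential here. The sequence on the positive integers with a single one, placed at a time with the above distribution, also has finite rank. Its one-point function is not that of any finite HMM, whatever the initial distribution. Indeed, the dominant poles of a series with a nonnegative matrix representation differ from their modulus by roots of unity [5].

The second example shows that Condition M cannot be dropped from Theorem 2. It uses the uniformly perturbed lattice (cf. [17]). Let $q\in(0,1)$ be irrational, let $U$ and $U_i$ be independent and uniform on $[0,1]$, and place points at $(i+U+U_i)/q$, $i\in\mathbf Z$. Each interval $[t,t+1)$ contains at most two points. Code the count by $00$ if it is zero, by $11$ if it is two, and by $01$ or $10$ at random if it is one. Then shift the coded sequence by zero or one step at random.

This binary process is stationary. Given $U$ and the shift, every symbol has mean $q/2$ and distant symbols are independent. So $\Lambda_j=0$ for large $j$, and the second-moment function is rational. The centred partial sums are bounded. In any finite HMM with the same second moments, ergodic or not, the centred partial sums would have bounded variance. The centred sum over each excursion from a recurrent state would then vanish, forcing $q/2$ to be rational. Hence no such HMM exists.

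The third example shows that the linear predictor itself need not supply probabilities. It is conjectured after Theorem 3 of [2] that the estimated linear predictor has all its entries in $[0,1]$. Take
$$A=\begin{pmatrix}0.9&0.1\\0.1&0.9\end{pmatrix},\qquad C=\begin{pmatrix}0.5&0\\0.5&0.5\\0&0.5\end{pmatrix},$$
which satisfy Conditions A–C of [2]. Let $u_t$ equal $1,0,-1$ for the outputs $d_1,d_2,d_3$. The indicator of $d_2$ is i.i.d. and uncorrelated with $u$. The process $u_t-0.8u_{t-1}$ is a moving average of order one with variance $0.5$ and lag-one covariance $-0.2$. So the optimal linear predictor of $u_1$ is
$$\hat u_1=0.3\sum_{j\ge0}2^{-j}u_{-j},$$
and the predicted probability of $d_3$ is $(0.5-\hat u_1)/2$. After four consecutive outputs $d_1$ we have $\hat u_1\ge0.525$, so the prediction is at most $-0.0125$. The estimated predictor converges to this one [2], and the conjecture is therefore false.

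**8. Discussion.** For stationary finite-rank processes, the obstruction to positive realization is invisible to moments of any fixed order. For rapidly mixing finite-valued processes, rationality is the only additional property needed at order two. It is natural to ask for a common generalization: do Condition M and a rational form of the $k$-point distributions imply realizability by an HMM for $k\ge3$? We have not proved this. Nor do we know how far the rate in Condition M can be relaxed.

The size of the realization also remains open. Our constructions may use far more states than the dimension of the linear representation, and we have no bound on the running time of the linear programs in Section 5. Finally, estimated moments can fall outside the realizable set when the true ones lie on its boundary. A statistical version of these theorems would therefore need a projection step.
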